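# The Cost of Falling Back on the First Heuristic

Claude

*Autonomous unpublished manuscript*

### Base 3 Is Optimal for Toolbox Adaptation, for Monotone Circuits and under a Max-SAT Hypothesis

## Abstract

Sweers (2015) formalized the adaptive toolbox and showed that it can be adapted efficiently if the environment has few information pieces and few actions. We determine how far the dependence on the number $n$ of pieces can be improved. A toolbox can be adapted in time $3^n$ times a polynomial in the input size, for any number of actions. With size budgets as in the original problem, base 3 is optimal in two senses, already for two actions. It is unconditionally optimal for monotone circuits, a model that contains our algorithm. It is also optimal for all algorithms, unless Max-$\ell$-SAT can be solved with one base below 2 for every $\ell$. The cost comes from a single convention: when no selector cue applies, the *first* heuristic is used. If the *last* heuristic is used instead, the optimal base, in the same two senses, is 2.

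# 1 Introduction

A person who recognizes none of the usual signs in a situation must still act, and will often fall back on a familiar rule. A model of decision making has to say which rule that is. We show that this choice can change the cost of acquiring good behavior by an exponential factor.

## 1.1 The adaptive toolbox

Gigerenzer, Todd and the ABC Research Group (1999) describe the mind as a collection of simple heuristics fitted to the environment. In the formalization of Sweers (2015), a selector checks cues one by one, and the first true cue decides which heuristic is run. If no cue is true, the first heuristic is run. A footnote in that thesis prefers this convention to running the last heuristic, because the first can be regarded as the most important.

## 1.2 Motivation

Sweers proved that adaptation is NP-hard. She also proved that it is fixed-parameter tractable when one parameter for the information and one for the actions are both small. Her algorithm enumerates all toolboxes, so it says little about how small these parameters need to be.

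We remove the restriction on the actions and reduce the dependence on the information to $3^n$ (Theorem 1). The base cannot be lowered by monotone circuits (Theorem 2). Under a hypothesis on Max-SAT, it cannot be lowered by any algorithm, even for readaptation to one new situation and for any fixed rational performance level above one half (Theorem 3). The convention rejected in the footnote gives base 2 (Theorem 4).

The reason for the difference is that the first heuristic serves two groups of situations. A piece may have been inspected in both groups, only in the fallback group, or in neither. Our lower bounds store information in these three states.

## 1.3 Outline

Section 2 reviews earlier work. Section 3 gives the tools, the research questions and the model. Section 4 contains the proofs, and Section 5 discusses their scope.

# 2 Background

## 2.1 Research on toolbox adaptation

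Schmitt and Martignon (2006) proved that optimally ordering the cues of one heuristic is intractable. Sweers (2015), the closest earlier work, treated whole toolboxes. Otworowska et al. (2018) and Rich et al. (2021) developed the intractability argument further. To our knowledge, none of these works determines the exponential rate of adaptation or shows that it depends on the default heuristic.

## 2.2 Techniques from other research

Dynamic programming over subcubes is standard for decision trees (Nijssen & Fromont, 2007). There are $3^n$ subcubes, but only $2^n$ contain a given example, a type of count used by Blanchard et al. (2007). For ordinary trees, the base is therefore at most 2 once factors polynomial in the input are allowed. Our base 3 has a different origin.

Our reductions encode variables in blocks, following Lokshtanov, Marx and Saurabh (2018). They also use the discovery of Rivest and Shamir (1982) that a memory whose cells can be marked only once can be rewritten many times. The new ingredient is the use of the cue order in a shared heuristic as such a memory.

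# 3 Methods

## 3.1 Computational complexity theory

The notation $O^*(\cdot)$ hides a factor polynomial in the input size. A *monotone circuit* consists of binary AND and OR gates applied to input bits and constants. We use one published lower bound.

**Fact** (Alon & Boppana, 1987). For fixed $k\ge3$, a monotone circuit that decides from the edge bits whether an $m$-vertex graph has a $k$-clique has $\Omega(m^k/(\log m)^k)$ gates.

In Max-$\ell$-SAT one is given a set of clauses with at most $\ell$ literals each, and must find the largest number that can be satisfied together.

**Max-SAT hypothesis.** There is no $\gamma>0$ such that, for every $\ell$, Max-$\ell$-SAT on $N$ variables can be solved in time $O(2^{(1-\gamma)N})$.

This follows from the corresponding assumption for Max-3-SAT alone (see Lincoln, Vassilevska Williams, & Williams, 2018). We do not assume the Exponential Time Hypothesis or its fixed-width strong form, whose refutation has been reported (see MIT Hardness Group et al., 2026; Kundu et al., 2026). Our hypothesis concerns exact optimization for possibly dense formulas, and we know of no algorithm that contradicts it.

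## 3.2 The research questions

1. How fast can a toolbox be adapted?
2. Can this running time be improved?
3. Is the default heuristic responsible for the cost?

## 3.3 Formalizing the adaptive toolbox

We use the model of Sweers (2015).

**The environment.** There is a set $I$ of $n$ Boolean information *pieces*. We identify a *situation* with the set of pieces that are true in it. An environment has a set $S$ of situations, a set $A$ of actions, and an *action table* that marks at least one action as satisfactory in each situation. If there is exactly one, it is the *label* of the situation. The parameter $corr\le n$ counts the classes of pieces that agree on all of $S$.

**The toolbox.** A *cue* is a piece $x$ (positive) or its negation $\neg x$ (negative). A *heuristic* is a possibly empty list of cue–action pairs followed by a default action. It returns the action of its first true cue, or else the default action. A *toolbox* is a list $(d_1,H_1),\dots,(d_p,H_p)$ of selector cues and heuristics. It runs $H_j$ for the first true cue $d_j$, and runs $H_1$ if there is none.

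The *path* of a situation is the sequence of cues evaluated on it. A toolbox *satisfies* a situation if it returns a satisfactory action. Its *ecological rationality* is the fraction of $S$ that it satisfies.

> TOOLBOX ADAPTATION
> **Input:** An environment, budgets $\#h$, $|h|$ and $nc$, and a number $er_{min}$.
> **Question:** Does some toolbox reach ecological rationality $er_{min}$ with at most $\#h$ heuristics, at most $|h|$ cues per heuristic, and at most $nc$ negative cues in total?

In TOOLBOX READAPTATION one also receives a toolbox that meets these requirements and one new situation. The question is whether it can be edited to meet them in the enlarged environment. The permitted edits can produce any toolbox (Sweers, 2015, Section 4.3.3). The answer is therefore that of TOOLBOX ADAPTATION in the enlarged environment, where we also measure $corr$.

**Monotone adaptation.** If everything except the action table is fixed, the answer is a monotone function of the bits of that table. A *monotone circuit for adaptation* computes this function. Its wiring may depend arbitrarily on the fixed data.

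This model includes every dynamic program whose structure depends only on the fixed data and which combines integers between $0$ and $|S|$ by maxima, minima and sums. In unary notation, each such operation takes $O(|S|^2)$ gates.

# 4 Results

## 4.1 RQ1: How fast can a toolbox be adapted?

**Theorem 1.** *TOOLBOX ADAPTATION and TOOLBOX READAPTATION can be solved in time $O^*(3^{corr})$. Adaptation also has monotone circuits of size $O^*(3^{corr})$.*

### The algorithm

Keep one piece from each class, so that $n=corr$. Apart from $d_1$, a cue that is false in every situation reaching it can be deleted. We may therefore cap all budgets at $(|S|+1)^2$.

For $R\subseteq S$, let $R[d]$ be the part of $R$ where cue $d$ is true. Let $\mathrm{best}(R)$ be the largest number of situations in $R$ satisfied by one action. Put $\mathrm{neg}(d)=1$ for negative cues and $0$ for positive cues. Omitting terms with negative arguments, define

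$$L(R,i,\nu)=\max\Big\{\mathrm{best}(R),\ \max_d\big[\mathrm{best}(R[d])+L(R[\neg d],i-1,\nu-\mathrm{neg}(d))\big]\Big\},$$

$$W_d(R,j,\nu)=\max\Big\{L(S[d]\cup R,|h|,\nu),\ \max_{d',\nu'}\big[L(R[d'],|h|,\nu')+W_d(R[\neg d'],j-1,\nu-\nu'-\mathrm{neg}(d'))\big]\Big\}.$$

Evaluate these recurrences with memoization, and accept if

$$\max_d W_d\big(S[\neg d],\#h-1,nc-\mathrm{neg}(d)\big)\ge er_{min}|S|.$$

### Running time of the algorithm

For a set $\Gamma$ of cues, call the set $S[\Gamma]$ of situations in which all of them are true a *cube*. A nonempty cube is determined by one of its situations and the set of pieces in $\Gamma$. So there are at most $|S|2^n+1$ cubes.

A *double cube* is a set $S[\Gamma\cup\{d\}]\cup S[\Gamma'\cup\{\neg d\}]$ with $\Gamma\subseteq\Gamma'$. Cubes are double cubes, and restricting a double cube by a cue gives a double cube. Hence $W_d$ is called only on cubes, and $L$ only on double cubes.

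If the second part of a double cube is empty, the double cube is a cube. Otherwise it is determined by $d$, one situation in the second part, and the nested sets of pieces in $\Gamma$ and $\Gamma'$. This leaves at most $2n|S|3^n$ possibilities. Each costs polynomial time, and the recurrences have the form described in Section 3.3.

### Proof of correctness

By induction on $i$, $L(R,i,\nu)$ is the best score on $R$ of a heuristic with at most $i$ cues, at most $\nu$ of them negative.

In $W_d(R,j,\nu)$, the first selector cue is $d$ and the situations in $R$ are still in the selector. The situations in $S[d]$ have not yet been scored. If the selector ends here, $H_1$ receives exactly $S[d]\cup R$. Otherwise the next cue $d'$ sends $R[d']$ to a new heuristic. By induction on $j$, $W_d(R,j,\nu)$ is the best score on $S[d]\cup R$ with at most $j$ further selector cues and $\nu$ further negative cues. ∎

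In particular, both problems are fixed-parameter tractable for $|I|$ alone and for $corr$ alone. These cases are open in Tables 4.4 and 4.5 of Sweers (2015).

## 4.2 RQ2: Can this running time be improved?

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and infinitely many $n$, there are a set of at most $2^{\varepsilon n}$ situations over $n$ pieces and budgets $\#h,|h|$ with the following property. For two actions, $er_{min}=1$ and any $nc$, every monotone circuit for adaptation has at least $(3-\varepsilon)^n$ gates.*

**Theorem 3.** *Assume the Max-SAT hypothesis. Fix $\varepsilon\in(0,1)$ and a rational $\rho\in(1/2,1]$. Neither TOOLBOX ADAPTATION nor TOOLBOX READAPTATION can be solved in time $O^*((3-\varepsilon)^n)$, even with two actions, one satisfactory action per situation, and $er_{min}=\rho$. This holds both when negative cues are forbidden and when they are unrestricted.*

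With two actions, some constant action satisfies half of the situations, so the range of $\rho$ cannot be extended.

### 4.2.1 Introducing two auxiliary problems

> $(k,\ell)$-CSP
> **Input:** $k$ variables with $m$ values each, and a list of forbidden assignments to sets of $\ell$ variables.
> **Question:** Is there a full assignment that contains no forbidden one?

> NESTED ORDERING
> **Input:** Disjoint *blocks* $B_1,\dots,B_q$ of size $3t$ with union $B$, where $q\ge3$ and $t\ge1$; a set $V$ of *nodes*; and *rules* $(i,F,U,v)$ with $i\in\{1,2\}$, $F\subseteq B$, $U\subseteq V$ and $v\in V\setminus U$.
> **Question:** Are there sets $Y\subseteq Z\subseteq B$, with respectively $t$ and $2t$ elements in every block, and a linear order $\prec$ of $V$, that obey all rules?

A rule $(1,F,U,v)$ is obeyed if $F$ meets $Y$ or some $u\in U$ has $u\prec v$. For a rule $(2,F,U,v)$, replace $Y$ by $Z$.

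The *state* of a block is the pair $(Y\cap B_i,Z\cap B_i)$. The number of states is

$$\sigma=\frac{(3t)!}{(t!)^3}\ge\frac{3^{3t}}{(3t+1)^2},\tag{1}$$

since this is the largest trinomial coefficient of order $3t$.

No rule sees both $Y$ and $Z$. To test states, we must pass information about $Y$ through the order, using few nodes. The next lemma makes this possible.

**Lemma 1.** *Let $\alpha,\ell\ge2$. For arbitrarily large $k$, there are a set $C$ of at most $k$ cells, an integer $\Theta$, and a chain $P_1(y)\subseteq\dots\subseteq P_\Theta(y)\subseteq C$ for each word $y\in\{1,\dots,\alpha\}^k$, such that:*

1. *for each time $\tau$, the size $|P_\tau(y)|$ does not depend on $y$;*
2. *for each set $J$ of $\ell$ positions, there is a time $\tau(J)$ at which $P_{\tau(J)}(y)$ determines the symbols of $y$ in $J$.*

*Proof.* We use a variant of the linear code of Rivest and Shamir. A *register for $w$ writes* has the residues modulo $4w+1$ as cells. Its value is the sum of its marked cells. To change the value by any amount, including zero, mark two new cells with that sum. The modulus is odd, so there are $2w$ disjoint pairs with that sum. Before each of the first $w$ writes, at most $2w-2$ cells are marked, so some pair is free.

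Put $w_0=1$, and for $i=1,\dots,\ell$ put

$$b_i=5\ell w_{i-1},\qquad k_i=\alpha^{b_i},\qquad w_i=w_{i-1}k_i.$$

Let $k$ be any common multiple of the numbers $k_ib_i$. At level $i$, cut $y$ into $k_i$ equal segments and provide $k/(k_ib_i)$ registers for $w_i$ writes. Each register can hold $b_i$ symbols, so together they can hold one segment. Level $i$ uses at most $5w_ik/(k_ib_i)=k/\ell$ cells.

The times are the tuples $(j_1,\dots,j_\ell)$ with $1\le j_i\le k_i$, in lexicographic order. At the start, and whenever $(j_1,\dots,j_i)$ changes, write segment $j_i$ into level $i$. This makes $w_i$ writes. Let $P_\tau(y)$ be the set of cells marked by time $\tau$.

Each write marks two cells per register, which proves (1). For (2), choose $j_i$ so that segment $j_i$ of level $i$ contains the $i$th position of $J$. ∎

### 4.2.2 From $(k,\ell)$-CSP to NESTED ORDERING

Fix $t$ and $\ell\ge2$. Apply Lemma 1 with $\alpha=\binom{3t}{t}$, and fix a value $k\ge\ell\log_2\sigma$ that it provides. Only $m$ will grow.

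#### Step 1. The transformation

Let $r\ge1$ be least with $\sigma^r\ge m$. Arrange $q=kr$ blocks in $k$ rows and $r$ columns. The states in row $i$ encode the value of variable $i$ through a fixed surjection. In each column, a choice of $Y$ is a word of length $k$ over $\alpha$ symbols.

The nodes are a copy $(u,j)$ of each cell $u$ for each column $j$, the times $1,\dots,\Theta$, and one node $\eta$. There are three kinds of rules.

- **Clock rules.** Include $(1,\emptyset,\{\tau\},\tau+1)$ for each $\tau<\Theta$, and the *key rule* $(1,\emptyset,\{\Theta\},\eta)$.
- **Write rules.** For each column $j$, word $y$, time $\tau$ and cell $u\notin P_\tau(y)$, include $(1,F,\{\tau\},(u,j))$. Here $F$ consists of the elements of column $j$ not chosen by $y$.
- **Test rules.** Take any states $(Y',Z')$ on a set $J$ of $\ell$ rows that encode a forbidden assignment. For each column $j$, take any set $P^j=P_{\tau(J)}(y)$ such that $y$ agrees on $J$ with column $j$ of $Y'$. Let $F$ consist of the elements of these rows outside $Z'$. Include
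$$\big(2,\ F,\ \{\eta\}\cup\{(u,j):u\notin P^j\},\ \tau(J)\big).$$

There are at most $q+O(1)$ nodes. There are $O(q)$ clock and write rules, and at most $k^\ell\sigma^{\ell r}2^{kr}=O(4^q)$ test rules.

Each test rule comes from just one forbidden assignment. Indeed, $F$ determines $J$ and $Z'$, and the sets $P^j$ then determine $Y'$.

#### Step 2. A satisfying assignment gives a solution

Encode the assignment by $(Y,Z)$, and let $y^j$ be the word in column $j$. For $\tau=1,\dots,\Theta$, list all unlisted nodes $(u,j)$ with $u\in P_\tau(y^j)$, and then list $\tau$. Finish with the remaining cells and $\eta$.

The clock rules hold. A write rule for $y^j$ holds by the order. A write rule for any other word holds because $Y$ meets $F$.

A test rule holds if $Z$ differs from $Z'$ on the rows $J$, because $Z$ then meets $F$. Otherwise $Y$ differs from $Y'$ on these rows in some column $j$. By Lemma 1, $P_{\tau(J)}(y^j)$ and $P^j$ are then different sets of equal size. So a node $(u,j)$ with $u\notin P^j$ precedes $\tau(J)$.

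#### Step 3. A solution gives a satisfying assignment

Suppose that a solution, with column words $y^j$, encodes a forbidden assignment on $J$. Take the test rule for its own states, with $P^j=P_{\tau(J)}(y^j)$. The set $Z$ misses $F$. The clock rules put $\eta$ after $\tau(J)$, and the write rules do the same for every $(u,j)$ with $u\notin P^j$. So this test rule is violated, a contradiction. ∎

**Remark.** Without the key rule, a solution is always easy to find. Take any $(Y,Z)$ with the required block sizes, use the order of Step 2, and move $\eta$ to the front.

### 4.2.3 From NESTED ORDERING to TOOLBOX ADAPTATION

#### Step 1. The transformation

The pieces are the elements of $B$, called *data pieces*, two pieces $v^0,v^1$ for each node $v$, and six pieces $c,e,f,z_1,z_2,z_3$. Put

$$\Omega_0=\{e\}\cup\{v^0:v\in V\},\qquad \Omega_1=\{z_1,z_2,z_3\}\cup\{v^1:v\in V\},\qquad\Omega=\Omega_0\cup\Omega_1.$$

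Set $\#h=tq+1$, $|h|=tq+|\Omega|$ and $er_{min}=1$. The value of $nc$ is arbitrary.

Call a subset of one block *small* if it has $t+1$ elements and *big* if it has $2t+1$. The following situations form the *frame*. Here $b$ ranges over $\emptyset$ and $\{c\}$.

| | Label 1 | Label 0 |
|---|---|---|
| (F1) | $F$ for small $F$; $F\cup\{c\}$ for big $F$ | $b$ |
| (F2) | $b\cup\{w\}$ for $w\in\Omega_1$ | $b\cup\{z_i,w\}$ for $w\in\Omega_0$, $i=1,2,3$ |
| (F3) | | $\{c,v^0,v^1\}$ for $v\in V$ |
| (F4) | $\Omega\cup F$ for big $F$ | $\Omega\cup\{x\}$ for $x\in B$; $\Omega\cup F\cup\{c\}$ for big $F$ |
| (F5) | $\Omega\cup\{f\}\cup B_i$ for $i=2,3$ | $\Omega\cup\{f,x\}$ for $x\in B_2\cup B_3$ |
| (F6) | $B\cup\{f,c\}$; $B\cup\Omega$ | $B\cup\{f\}$; $B\cup\Omega\cup\{c\}$ |

For each rule $(i,F,U,v)$, add the *rule situation*

$$F\cup\{u^1:u\in U\}\cup\{v^0\},$$

together with $c$ if $i=1$, and give it label 1. Different rules give different situations. None is in the frame, because every frame situation containing $v^0$ contains $v^1$ or some $z_i$.

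#### Step 2. A solution gives a perfect toolbox

Given $(Y,Z,\prec)$, put $X=Z\setminus Y$. The selector tests $c$ and then the pieces of $X$, starting with those in $B_1$. All cues will be positive.

The heuristic $H_1$ has default action 0 and the following $|h|$ cue–action pairs:

1. $e\to0$;
2. $y\to1$ for each $y\in Y$;
3. $v^0\to0$ followed by $v^1\to1$, for each node $v$ in the order $\prec$;
4. $z_i\to1$ for $i=1,2,3$.

The heuristic selected by $x\in X$ starts with $f\to0$ if $x\in B_1$, and otherwise ignores $f$. It then has $x'\to1$ for every other piece $x'$ of the same block, then $e\to0$, and default action 1. It has at most $3t+1\le|h|$ cues.

Every small set meets $X\cup Y$, and every big set meets both $X$ and $Y$. This gives (F1), and the situations with label 1 in (F4) and (F5). The situations with label 0 in those two rows stop at $e$. Rows (F2) and (F3) follow from the order of $H_1$. In (F6), the two situations with $c$ go to $H_1$, the other two go to a heuristic selected in $B_1$, and all four get their labels.

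A rule situation caught by a selector cue in $X$ gets action 1, since it contains neither $e$ nor $f$. Every other rule situation goes to $H_1$. Because the rule is obeyed, it stops before $v^0$, at a piece of $Y$ or at some $u^1$. It therefore gets action 1.

#### Step 3. A perfect toolbox gives a solution

We first show that the frame forces the shape used in Step 2. In Lemmas 2–4, negative cues are unrestricted. We also allow extra pieces that are false throughout the frame.

**Lemma 2.** *No heuristic satisfies all of (F5), or all of (F6). If $\mathcal F$ is a nonempty family of big sets with empty intersection, then no heuristic satisfies all the situations $\Omega\cup F$ for $F\in\mathcal F$ together with all $\Omega\cup\{x\}$ for $x\in\bigcup\mathcal F$.*

*Proof.* We show that in each collection, a cue that is true on some member is true on members with both labels. A heuristic then errs at its first such cue, or at its default action if it has none.

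Consider the collection given by $\mathcal F$. Cues on pieces outside $\bigcup\mathcal F$ are constant on it. For $x\in\bigcup\mathcal F$, the cue $x$ is true on $\Omega\cup\{x\}$ and on some $\Omega\cup F$. The cue $\neg x$ is true on some $\Omega\cup F$ with $x\notin F$, and on $\Omega\cup\{x'\}$ for $x'\in F$. The same argument, with the family $\{B_2,B_3\}$, covers (F5).

Row (F6) consists of two pairs whose members have opposite labels and differ only in $c$. A cue on another piece cannot separate a pair. Each of $c$ and $\neg c$ selects one situation of each label. ∎

**Lemma 3.** *Let a toolbox satisfy the frame. The path of $\emptyset$ contains at least $2t$ pieces of every block, and the path of $\{c\}$ at least $t$. If the path of $b\in\{\emptyset,\{c\}\}$ has no positive selector cue on $\Omega$, it contains every piece of $\Omega$.*

*Proof.* A situation whose label differs from that of $b$ must differ from $b$ on some piece on the path of $b$. By (F1), the path of $\emptyset$ meets every small set and the path of $\{c\}$ meets every big set. This gives the counts. By (F2), both paths contain $\Omega_1$.

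At most two cues on a path are true: one in the selector and one in the heuristic. So some $z_i$ occurs only positively on the path of $b$. By assumption, it occurs in the heuristic. The situation $b\cup\{z_i\}$ follows that path and stops at the first cue $z_i$. Adding any $w\in\Omega_0$ changes its label, so $w$ occurs on this initial part of the path. ∎

If the last cue of a heuristic is negative, we can make it positive by exchanging its action with the default action. We do this without further mention.

**Lemma 4.** *Let a toolbox within the budgets $\#h$ and $|h|$ satisfy the frame. Then there are disjoint sets $X,Y\subseteq B$, each with $t$ pieces per block, such that:*

- *the selector consists of $c$ followed by the positive cues on $X$;*
- *$H_1$ consists of one positive cue on each piece of $Y\cup\Omega$.*

*Proof.* Let $d_j$ be the first selector cue that is negative or concerns $\Omega$, with $j=p+1$ if there is none. Let $X$ be the set of data pieces tested before position $j$.

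*The set $X$ is large.* Suppose that $d_j$ is a positive cue on $\Omega$ and $|X|\le tq-2$. Then two blocks have at most $t-1$ pieces of $X$, or one block has at most $t-2$. In both cases, the big sets that miss $X$ form a nonempty family with empty intersection. The corresponding situations all go to $H_j$, contrary to Lemma 2. So $|X|\ge tq-1$ if $d_j$ is positive.

If $d_j$ is negative or $j=p+1$, Lemma 3 puts at least $2tq+|\Omega|$ pieces of $B\cup\Omega$ on the path of $\emptyset$. At least $tq$ of them must occur in the selector part of that path. Altogether,

$$|X|\ge tq-1\ \text{ if } j\le p,\qquad |X|\ge tq\ \text{ if } j=p+1.\tag{2}$$

*The first cue is $c$.* From (2) and $p\le tq+1$ we get $j-1\le|X|+1$. The first data cue would send all of (F6) to one heuristic, unless $c$ or $f$ precedes it. Hence $d_1$ is $c$ or $f$, and $d_2,\dots,d_{j-1}$ list $X$ without repetition. The choice $d_1=f$ would send all of (F5) to $H_1$. So $d_1=c$ and $j=|X|+2$.

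*The form of $H_1$.* By Lemma 3, the path of $\{c\}$ contains $\Omega$ and at least $t$ pieces per block. These exhaust the budget of $H_1$. Thus $H_1$ has one cue on each piece of $Y\cup\Omega$, for a set $Y$ with $t$ pieces per block. All these cues lie on the path, so all but the last are false on $\{c\}$ and hence positive.

*The case $j\le p$ is impossible.* In this case $j=p=tq+1$ and $|X|=tq-1$. If $d_p$ is positive, then $\emptyset$ goes to $H_1$. Its path has at most $2tq-1$ data pieces, contrary to Lemma 3.

So let $d_p=\neg w$. The path of $\emptyset$ needs $2tq+|\Omega|$ pieces of $B\cup\Omega$, of which the selector supplies at most $tq$. Hence all cues of $H_p$ lie on this path, and so they are positive. Some block contains a big set $F$ that misses $X$. Put $s=\Omega\cup F$.

- If $w\in s$, then both $s$ and $s\cup\{c\}$ go to $H_1$. It does not test $c$, so they get the same action, contrary to (F4).
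- If $w\notin s$, then $s$ and all $\Omega\cup\{x\}$ with $x\in F$ go to $H_p$. If $s$ stops at a piece of $F$, let $x$ be that piece. Otherwise take any $x\in F$. Since all cues of $H_p$ are positive, $s$ and $\Omega\cup\{x\}$ get the same action, again contrary to (F4).

Thus $j=p+1$ and $|X|=tq$. The situation $\emptyset$ goes to $H_1$, so $X\cup Y$ has at least $2t$ pieces per block. As $|X|=|Y|=tq$, the two sets are disjoint and $X$ has $t$ pieces per block. ∎

Now let the toolbox satisfy the rule situations as well, and put $Z=X\cup Y$. By (F2), the cue $v^1$ has action 1 in $H_1$. By (F3), the cue $v^0$ precedes it and has action 0. Order the nodes by the positions of their cues $v^0$.

Consider a rule $(1,F,U,v)$ where $F$ misses $Y$, or a rule $(2,F,U,v)$ where $F$ misses $Z$. Its situation goes to $H_1$, where no data cue is true on it. It gets action 1, so some $u^1$ with $u\in U$ precedes $v^0$. Then $u^0$ also precedes $v^0$, and the rule is obeyed. ∎

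### 4.2.4 Analyzing monotone adaptation

Together, the two reductions give an environment with

$$3tq\le n\le(3t+2)q+O(1),\qquad |S|=O(4^q).\tag{3}$$

*Proof of Theorem 2.* By (1), we can fix $t$ with $\sigma>(3-\varepsilon)^{3t+2}$ and $3t\varepsilon>2$. Take $\ell=2$ and $m=\sigma^r$. Build the set of situations as if every assignment to every pair of variables were forbidden.

Let $G$ be a graph on the $m$ values. Each test rule belongs to one assignment to a pair of variables. In its situation, make action 0 satisfactory as well exactly when the two values are adjacent in $G$. This switches the rule off. All other labels are unchanged.

A perfect toolbox within the budgets now exists exactly when $G$ has a $k$-clique. Every bit of the action table is a constant or an edge bit. A monotone circuit for adaptation therefore gives one for $k$-clique of the same size. By the Fact, it has

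$$\Omega\big(m^k/(\log m)^k\big)=\Omega(\sigma^q/q^k)$$

gates. For large $r$, (3) shows that this exceeds $(3-\varepsilon)^n$ and that $|S|\le2^{\varepsilon n}$. ∎

### 4.2.5 Analyzing general algorithms and TOOLBOX READAPTATION

*Proof of Theorem 3.* We first adjust the performance level, then supply a prior toolbox, and finally compare running times.

**The performance level.** For $\rho=1$ no change is needed. For $\rho<1$, add disjoint sets $Q,Q'$ of new pieces and one more new piece $g$. Replace each frame situation $s$ by the copies $s\cup K$ for all $K\subseteq Q$, with the same label. Keep the rule situations. Call these $M$ situations *proper*.

Let $M'$ be the largest even integer with

$$M-1+M'/2\ge\rho(M-1+M').\tag{4}$$

Then $0\le M'\le M/(2\rho-1)$. Maximality and $2\rho-1\le\rho$ give

$$M-1+M'/2<\rho(M+M')\le M+M'/2.\tag{5}$$

Take $|Q'|=\lceil\log_2(M/(2\rho-1))\rceil$. Add the *padding situations* $\{c,g\}\cup K$, where $K\subseteq Q'$ runs through the binary representations of $0,\dots,M'-1$. Label them by the parity of $|K|$, so that half have each label. By (5), a toolbox reaches $\rho$ exactly when it satisfies at least $M+M'/2$ situations. The toolbox built from a solution does so.

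For the converse, a toolbox within the budgets has at most $\lambda=(\#h+1)(|h|+1)$ routes from its start to an action. The padding is a disjoint union of at most $|Q'|$ Boolean subcubes. Each route selects a subcube of each, on which parity is balanced unless it is a single point. So at most $(M'+\lambda|Q'|)/2$ padding situations are satisfied.

Choose $|Q|$ least with $2^{|Q|}>\lambda|Q'|$. Since $\lambda=O(q^2)$ and $|Q'|=O(q+|Q|)$, we have $|Q|=O(\log q)$. A toolbox that reaches $\rho$ errs on fewer than $2^{|Q|}$ proper situations. It therefore satisfies the whole copy of the frame for some $K\subseteq Q$.

Apply Lemma 4 after reversing the signs of all cues on $K$. It shows that the first selector cue is $c$ and that $H_1$ tests no new piece. So the original toolbox satisfies exactly half of the padding. It must then satisfy every proper situation, and it yields a solution by Section 4.2.3.

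**The prior toolbox.** Let the situation of the key rule be the new situation. By the Remark in Section 4.2.2, we can construct a toolbox without negative cues that satisfies all other proper situations and half of the padding. By (4), it reaches $\rho$ in the old environment. For $\rho=1$ it is perfect there. This gives an equivalent instance of TOOLBOX READAPTATION.

**The running time.** The final instance has $n\le(3t+4)q+O(\log q)$. Its size and construction time are at most $4^qq^{O(1)}$.

Suppose that either problem can be solved in time $(3-\varepsilon)^n$ times the $D$th power of the input size, where $D\ge1$. Choose $\gamma>0$ with $3-\varepsilon<3^{1-\gamma}$. By (1), we can fix $t$, independently of $\ell$, with

$$(3-\varepsilon)^{3t+4}\,4^D<\sigma^{1-\gamma}.$$

For every $\ell\ge2$ there is then a $k$ for which $(k,\ell)$-CSP can be solved in time $O(\sigma^{(1-\gamma)q})=O(m^{(1-\gamma)k})$.

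We finish with the standard splitting argument (Williams, 2005; Lincoln et al., 2018). Divide the $N$ variables of a Max-$\ell$-SAT instance into $k$ nearly equal groups. Regard each group as one variable with $m=2^{\lceil N/k\rceil}$ values. Allocate each clause to a set $J$ of $\ell$ groups that contains its variables. For each $J$, guess a number $\mu_J$, and forbid the assignments to $J$ that satisfy fewer than $\mu_J$ of its clauses. The optimum is the largest $\sum_J\mu_J$ for which the resulting instance is satisfiable.

There are polynomially many guesses. So for every $\ell$, Max-$\ell$-SAT can be solved in time $O(2^{(1-\gamma/2)N})$, contrary to the hypothesis. ∎

## 4.3 RQ3: Is the default heuristic responsible for the cost?

In the *last-default* variant, the toolbox runs $H_p$ when no selector cue is true.

**Theorem 4.** *Last-default adaptation has algorithms and monotone circuits of cost $O^*(2^{corr})$. For this variant, Theorem 2 holds with $2-\varepsilon$ in place of $3-\varepsilon$. Under the Max-SAT hypothesis, the variant cannot be solved in time $O^*((2-\varepsilon)^n)$ for any $\varepsilon\in(0,1)$.*

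*Proof.* The last selector cue now has no effect and can be taken positive. In the recurrence for $W_d$, replace $S[d]\cup R$ by $R$, and start from $(S,\#h-1,nc)$. Only cubes occur, which gives the upper bounds.

The lower bounds use the familiar connection with Hitting Set (cf. Cygan et al., 2016; Ordyniak & Szeider, 2021). Encode each variable of a $(k,\ell)$-CSP by the $t$-subsets of a block of $2t$ pieces, with $t$ least such that $\binom{2t}{t}\ge m$. Give $\emptyset$ label 0 and every $(t+1)$-subset of a block label 1. For each encoding of a forbidden assignment, give label 1 to its complement within its $\ell$ blocks. Set $\#h=1$, $|h|=kt$ and $er_{min}=1$.

In a perfect heuristic, the pieces on the path of $\emptyset$ meet every situation with label 1. They therefore number exactly $t$ per block and encode a satisfying assignment. Conversely, the pieces that encode a satisfying assignment, each with action 1 and followed by default action 0, form a perfect heuristic.

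Here $n=2tk$, $m^k\ge2^n/n^{O(1)}$ and $|S|=O(2^{n\ell/k})$. Taking $k$ large relative to $\ell$ makes the exponent of $|S|$ an arbitrarily small fraction of $n$. The clique argument of Section 4.2.4 and the splitting argument of Section 4.2.5 now give the two lower bounds. ∎

**Corollary.** *Suppose that negative cues are unrestricted in the original model. In time $O^*(2^{corr})$, one can find a toolbox with at most $\#h+1$ heuristics that performs at least as well as the best toolbox with at most $\#h$, for the same $|h|$.*

*Proof.* Appending a copy of $H_1$ turns an original toolbox into an equivalent last-default one. So compute an optimal last-default toolbox with budget $\#h+1$. If it has at least two heuristics, replace its last selector cue by the negation of the preceding one. It then behaves identically under both conventions. ∎

## 4.4 Summary of the results

| Default heuristic | Upper bound | Monotone circuits | All algorithms, under the Max-SAT hypothesis |
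|---|---|---|---|
| First | $O^*(3^{corr})$ | base 3 is optimal | base 3 is optimal |
| Last | $O^*(2^{corr})$ | base 2 is optimal | base 2 is optimal |

Since $corr\le|I|$, every entry holds for both parameters.

# 5 Discussion

## 5.1 The toolbox formalization

The two conventions are equally fast to apply. When negative cues are unrestricted, each can simulate the other with at most one extra heuristic. Yet the factor $(3/2)^n$ between their adaptation costs cannot be substantially reduced by monotone circuits, nor by any algorithm under our hypothesis. The Corollary locates this cost: it is paid for reusing one heuristic when the budget leaves no room for a second copy.

## 5.2 Some last remarks

Our bounds concern the worst case. The hard environments are artificial, and their number of situations is exponential in $n$, although with an arbitrarily small exponent. We have not shown that base 3 is needed when that number is polynomial in $n$. It also remains open whether Theorem 3 follows from the hardness of satisfiability for clauses of unbounded width. Theorem 2 needs no such assumption and would survive a refutation of the Max-SAT hypothesis.
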